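# Delay and Backlog Decay Rates without Independence: The Range of Dependence Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Jiang identified the asymptotic decay rates of delay and backlog in a wireless channel with independent arrival and service processes. This paper removes the independence. We fix the laws of two stationary processes with load below one, and allow every jointly stationary coupling, ergodic or not. We assume that the scaled conditional cumulant generating function of each process converges, uniformly over the past, to a finite differentiable limit. Finite-state Markov additive processes with all exponential moments are an example. We show that (i) the attainable backlog decay rates form a closed interval, whose end points are given by vertical deviations between explicit envelopes of the two processes; (ii) the attainable delay decay rates form the interval given by the horizontal deviations, provided that long outages are superexponentially rare; and (iii) every point of these intervals is attained by causal control of the service, while causal control of the arrivals can be worse for delay by an arbitrarily large factor. In addition, for stationary processes, we prove the formulas of Sun and Jiang under a weaker condition that requires neither independence nor differentiability.

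## 1 Introduction

A wireless link is a queue whose server is the channel, and its latency guarantees concern the tail of that queue. Sun and Jiang [1] proposed to improve this tail by manipulating stochastic dependence, a program continued in [2]. Their performance measure comes from one theorem [1, Theorem 2]. Suppose that arrivals and service are independent, and that their limiting cumulant generating functions are regular near a root $\gamma>0$ of $\kappa^A(\theta)+\kappa^S(-\theta)=0$. Then the backlog tail decays at rate $\gamma$ and the delay tail at rate $\kappa^A(\gamma)$. The theorem excludes dependence between traffic and channel, which arises whenever a source adapts to channel reports or a scheduler reacts to traffic.

This paper determines what the decay rates can be when that dependence is arbitrary. There are three results, and the second is the main one.

1. **The formulas of [1] need neither independence nor differentiability** (Theorem 1).

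   For jointly stationary processes, they follow from one cumulant condition on the left of $\gamma$. The backlog half is essentially classical [3–6]. The delay half uses the same change of measure.

2. **Under arbitrary dependence, each decay rate ranges over an explicit interval, and causal control of the service attains all of it** (Theorem 2).

   Each process must satisfy Assumption 1, a uniform cumulant condition that is stronger than the local one in [1]. Attaining the whole delay interval also requires a condition on outages, which cannot be dropped.

   Dependent flows are treated in stochastic network calculus through Hölder's inequality or copulas; see [7, 8]. Our two lower end points are bounds of this kind, and we prove that they are attained. Dependence within independent pairs of interarrival and service times is studied in [9, 10]. The closest work to our upper end points is that of Yu and Tan [11] and Yu [12], who find large deviation exponents for optimal couplings of two product measures at a single horizon. Our converse uses a scalar form of the duality bound in [12]. A queue requires one coupling that is stationary, causal, and good at all horizons, and these constructions are our main contribution. To our knowledge, the ranges were not known even for i.i.d. processes.

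3. **Arrival control and service control are equally potent for backlog, but not for delay** (Theorem 3).

   Under Assumption 1, both have the same supremum of backlog decay rates. Under arrival control, a finite backlog rate determines the delay rate. Service control escapes this relation by coupling the processes at equal amounts of work instead of equal times.

We borrow several tools. Vertical and horizontal deviations come from network calculus [13], uniform conditional cumulant bounds from Chang [14], and shuffles of the comonotone copula from [15]. The stability of causality under weak limits is known in causal transport [16].

Sec. 2 sets up the model. Sec. 3 states the theorems and develops the tools. Sec. 4 applies them to Markov additive processes, and Sec. 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Basic Concepts

In slot $t\in\mathbb Z$, an amount $a(t)\ge0$ of traffic arrives and the channel has capacity $C(t)\ge0$. Write
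$$A(s,t)=\sum_{i=s+1}^t a(i),\qquad S(s,t)=\sum_{i=s+1}^t C(i),$$
and $A(t)=A(0,t)$, $S(t)=S(0,t)$. Each sequence has a prescribed stationary law. A *coupling* is a jointly stationary process $(a,C)$ in which both sequences have their prescribed laws. It need not be ergodic.

A coupling is *service-controlled* if $C$ does not Granger cause $a$. That is, the law of $(a(t))_{t>0}$ given the joint past up to time $0$ depends only on the past arrivals. The service may then react to the traffic but cannot foresee it. A coupling is *arrival-controlled* if the same holds with $a$ and $C$ exchanged. This is the relevant class when the capacity is set by uncontrollable fading.

### 2.2 Queueing Behavior

The stationary backlog and delay are
$$B=\sup_{j\ge0}\{A(-j,0)-S(-j,0)\},\qquad D=\inf\{d\ge0:S(d)\ge B\}.$$
By stationarity, $D$ has the law of the virtual delay in [1]. For $b\ge0$ and integer $d\ge0$,
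$$\sup_{j\ge0}p_j\le\mathbb P(B>b+S(d))\le\sum_{j\ge0}p_j,\qquad p_j=\mathbb P(A(j)>S(j+d)+b).\tag{1}$$
The middle term is $\mathbb P(B>b)$ when $d=0$, and $\mathbb P(D>d)$ when $b=0$.

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $-b^{-1}\log\mathbb P(B>b)$ as $b\to\infty$. If they agree, their value in $[0,\infty]$ is the *backlog decay rate*. Define $\underline\delta$, $\overline\delta$ and the *delay decay rate* in the same way from $D$.

### 2.3 Assumption

Let $Y$ stand for $A$ or $S$. We write $\mathbb P_0,\mathbb E_0$ for conditioning on that process's own past up to time $0$. The constants $K<\infty$ and $c>0$ may change from line to line.

**Assumption 1.** For $Y=A,S$ there is a differentiable function $\kappa^Y:\mathbb R\to\mathbb R$ such that, for every $\theta$,
$$\operatorname{ess\,sup}\Big|\frac1n\log\mathbb E_0e^{\theta Y(n)}-\kappa^Y(\theta)\Big|\to0.\tag{2}$$
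The rates $m_Y=\dot\kappa^Y(0)$ satisfy $0<m_A<m_S$.

Since $Y(n)$ is monotone in $n$, (2) gives, for each $\theta$ and $\epsilon>0$,
$$\big|\log\mathbb E_0e^{\theta Y(n)}-n\kappa^Y(\theta)\big|\le K+\epsilon n\quad\text{for all }n\ge0,\text{ a.s.}\tag{3}$$
Put
$$\Phi(\theta)=-\kappa^S(-\theta),\qquad \omega=\Phi(\infty)\in(0,\infty].$$
The number $\omega$ is the exponential cost per slot of an outage, that is, of a long period with negligible capacity.

We use the standard step of the Gärtner–Ellis theorem in the following form.

**Lemma 1.** Let $n^{-1}\log\mathbb Ee^{\vartheta Z_n}\to\Lambda(\vartheta)\in\mathbb R$ for $\vartheta$ near $\theta$, with $\Lambda$ differentiable at $\theta$. For $\epsilon>0$,
$$\mathbb P\big(|Z_n/n-\dot\Lambda(\theta)|<\epsilon\big)\ge\exp\big\{-n\big(\theta\dot\Lambda(\theta)-\Lambda(\theta)+|\theta|\epsilon\big)+o(n)\big\}.$$
This is uniform over any family of laws for which the convergence at each $\vartheta$ is uniform.

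*Proof.* Change the measure by the density $e^{\theta Z_n}/\mathbb Ee^{\theta Z_n}$. Chernoff bounds at $\theta\pm\eta$, with $\eta$ small, show that the new probability of the event tends to one. Changing back gives the bound. ∎

## 3 Dependence Control

### 3.1 Measure Identity

The first theorem does not use Assumption 1. It is proved in Appendix A.

**Theorem 1.** Let $(a,C)$ be jointly stationary. Suppose that there are finite functions $\kappa,\Phi$ on an interval $(\gamma_0,\gamma)$, where $0<\gamma_0<\gamma<\infty$, with $\kappa<0$ and $\kappa(\gamma-)=0$. Suppose that, for each $\theta$ in this interval, the following expectation is finite for all integers $t,d\ge0$ and
$$\log\mathbb Ee^{\theta(A(t)-S(t+d))}=t\kappa(\theta)-d\Phi(\theta)+o(t+d),\qquad t+d\to\infty.\tag{4}$$
Then the backlog decay rate is $\gamma$ and the delay decay rate is $\Phi(\gamma-)$.

Taking $t=0$ shows that $\Phi$ has the same meaning as in Sec. 2.3. For stationary processes, the hypotheses of [1, Theorem 2] imply (4) with $\kappa=\kappa^A-\Phi$, and then $\Phi(\gamma)=\kappa^A(\gamma)$. So Theorem 1 contains that theorem in the stationary case.

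**Remark 1.** Stationarity is not listed in [1], which works with the expression $\mathbb P(\sup_{t\ge d}\{A(d,t)-S(t)\}>0)$ for the delay tail. Some such hypothesis is needed.

Let $C\equiv1$. With probability $1/2$, let the arrivals be i.i.d., equal to $2$ with probability $1/3$ and to $0$ otherwise. With the remaining probability, draw $k\ge1$ with weight proportional to $e^{-k/2}$, and put $a(t)=2\cdot\mathbf 1\{k<t\le2k+1\}$. These bursts add $O(te^{(\theta-1/4)t})$ to $\mathbb Ee^{\theta A(t)}$. Hence the hypotheses of [1] hold with $\gamma=\kappa^A(\gamma)=\log2$. Yet the above expression decays at rate at most $1/2$.

### 3.2 Range of Decay Rates

From now on Assumption 1 holds. For $t\ge0$ and $r>0$, define the *envelopes*
$$Y^+(t,r)=\inf_{\theta>0}\frac{t\kappa^Y(\theta)+r}{\theta},\qquad Y^-(t,r)=\sup_{\theta>0}\frac{-t\kappa^Y(-\theta)-r}{\theta},$$
and write $Y^\pm(t)=Y^\pm(t,1)$. They are the highest and lowest levels that the process reaches by time $t$ at large deviation cost $r$.

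The following properties are immediate from the definitions and the convexity of $\kappa^Y$.

- The envelopes are homogeneous of degree one in $(t,r)$. The upper one is concave and the lower one is convex. Both are continuous and vanish at $t=0$.
- We have $0\le Y^-(t,r)\le m_Yt\le Y^+(t,r)$, and both envelopes tend to $m_Yt$ as $r\downarrow0$.
- We have $Y^+(t+d,r)\ge Y^+(t,r)+m_Yd$. The function $Y^-(\cdot,r)$ is nondecreasing, unbounded, and strictly increasing where it is positive.

The vertical and horizontal deviations between two curves are
$$\mathrm{vd}(f,g)=\sup_{t>0}\,(f(t)-g(t))^+,\qquad \mathrm{hd}(f,g)=\sup\{d\ge0:f(t)>g(t+d)\text{ for some }t>0\},$$
with $\sup\emptyset=0$. With $1/0=\infty$, define
$$\frac1{\gamma_-}=\mathrm{vd}(A^+,S^-),\qquad \frac1{\gamma_+}=\max\{\mathrm{vd}(A^+,S^+),\ \mathrm{vd}(A^-,S^-)\},$$
$$\frac1{\delta_-}=\mathrm{hd}(A^+,S^-),\qquad \frac1{\delta_+}=\max\{\mathrm{hd}(A^+,S^+),\ \mathrm{hd}(A^-,S^-)\}.$$
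Since $m_A<m_S$, we have $A^+(t)<S^-(t)$ for large $t$, so all four numbers are positive.

The main theorem follows. Its three parts are proved in Appendices B, C and D.

**Theorem 2.** Under Assumption 1, the following hold.

1. Every coupling satisfies
$$\gamma_-\le\underline\gamma\le\overline\gamma\le\gamma_+,\qquad \delta_-\le\underline\delta\le\overline\delta\le\delta_+.$$
2. Every number in $[\gamma_-,\gamma_+]$ is the backlog decay rate of a service-controlled coupling.
3. If $\delta_+\le\omega$, in particular if $\omega=\infty$, every number in $[\delta_-,\delta_+]$ is the delay decay rate of a service-controlled coupling. If $\omega<\delta_+$, this holds for every number in $[\delta_-,\omega)$.

Thus foreseeing the traffic brings no gain in the backlog decay rate, and none in the delay decay rate when $\delta_+\le\omega$.

**Corollary 1.** Under Assumption 1, $\gamma_+=\infty$ if and only if $\delta_+=\infty$, and this holds if and only if
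$$\kappa^A(\theta)/\theta\le\kappa^S(\theta)/\theta\quad\text{for all }\theta\ne0.\tag{5}$$

*Proof.* Each of the first two conditions says that $A^+\le S^+$ and $A^-\le S^-$. These inequalities follow from (5). Conversely,
$$\frac{\kappa^Y(\theta)}\theta=\sup_{r>0}\Big\{Y^+(1,r)-\frac r\theta\Big\}\quad(\theta>0),\qquad \frac{\kappa^Y(\theta)}\theta=\inf_{r>0}\Big\{Y^-(1,r)-\frac r\theta\Big\}\quad(\theta<0).$$
In each identity, one inequality is the definition of the envelope. For the other, let $r\downarrow\theta\dot\kappa^Y(\theta)-\kappa^Y(\theta)$. The tangent to $\kappa^Y$ at $\theta$ gives $Y^+(1,r)\ge\dot\kappa^Y(\theta)\ge Y^-(1,r)$ for such $r$. These identities and homogeneity yield (5). ∎

A condition like (5) governs stochastic domination between long i.i.d. sums [17].

**Remark 2.** The outage condition cannot be dropped. Let $\beta_t$ be i.i.d. fair bits and let $C$ have the law of $2\beta$, so that $\omega=\log2$. Consider the arrivals $a(t)=\beta_t$ and $a'(t)=\sum_{j\ge0}2^{-j-1}\beta_{t-j}$. Their partial sums differ by at most $1$, so both satisfy Assumption 1 with the same $\kappa^A$. For $a$, the coupling $C=2a$ gives $D=0$, so $\delta_+=\infty$. But $a'>0$ a.s., so every coupling with $a'$ has
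$$\mathbb P(D>d)\ge\mathbb P(C(0)=\dots=C(d)=0)=2^{-d-1}.$$
Above $\omega$, therefore, the cumulant generating functions do not determine the range.

### 3.3 Dual Potency

The next theorem, proved in Appendix E, describes control from the arrival side.

**Theorem 3.** Under Assumption 1, the following hold.

1. Every arrival-controlled coupling has $\underline\delta\ge\Phi(\underline\gamma)$. If $\overline\gamma<\infty$, it also has $\overline\delta\le\Phi(\overline\gamma)$. This part uses (2) for the service only.
2. Every $\rho\in[\gamma_-,\gamma_+)$ is the backlog decay rate of an arrival-controlled coupling, whose delay decay rate is then $\Phi(\rho)$.

If $\gamma_+<\infty$, the supremum of the delay decay rates under arrival control is therefore $\Phi(\gamma_+)$. Example 1 shows that $\delta_+$ can be far larger.

### 3.4 Transform of Dependence

We now develop the tools for constructing couplings. The first justifies the interpretation of the envelopes.

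**Lemma 2.** Fix $t\ge0$, $r>0$, $z\in\mathbb R$, and integers $t_n\ge0$ with $t_n/n\to t$. There is $c>0$ such that, for all large $n$, almost surely,
$$\begin{aligned}
\mathbb P_0(Y(t_n)\ge nz)&\le e^{-n(r+c)}&&\text{if }z>Y^+(t,r),\\
\mathbb P_0(Y(t_n)> nz)&\ge e^{-n(r-c)}&&\text{if }z<Y^+(t,r),\\
\mathbb P_0(Y(t_n)\le nz)&\le e^{-n(r+c)}&&\text{if }z<Y^-(t,r),\\
\mathbb P_0(Y(t_n)< nz)&\ge e^{-n(r-c)}&&\text{if }z>Y^-(t,r).
\end{aligned}$$

*Proof.* Write $\kappa=\kappa^Y$. By (3), $n^{-1}\log\mathbb E_0e^{\theta Y(t_n)}\to t\kappa(\theta)$ uniformly over the past. The first line is the Chernoff bound.

For the second, choose $r'\in(0,r)$ with $z<Y^+(t,r')$. The function $g(\theta)=t(\theta\dot\kappa(\theta)-\kappa(\theta))$ is continuous and nonnegative, $g(0)=0$, and
$$Y^+(t,r')\le t\dot\kappa(\theta)+(r'-g(\theta))/\theta\quad\text{for all }\theta>0.$$
If $g$ reaches $r'$ on $(0,\infty)$, choose $\theta$ with $g(\theta)=r'$. Otherwise choose $\theta$ large. In both cases $g(\theta)\le r'$ and $t\dot\kappa(\theta)>z$, and Lemma 1 applies.

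The same argument for $-Y$ gives the last two lines. ∎

Let $F_n$ be the conditional quantile function, given the past, of a nonnegative variable. We say that it has *profile* $f^\pm$ if, for every $r>0$ and uniformly over the past,
$$F_n(1-e^{-nr})/n\to f^+(r),\qquad F_n(e^{-nr})/n\to f^-(r).$$

By Lemma 2, the sums $Y(n)$ and $Y(n-1)$ have profile $Y^\pm(1,r)$.

Next, let $\tau_Y^\pm(r)$ be the unique solution of $Y^\mp(\tau,r)=1$. It is continuous in $r$ and tends to $1/m_Y$ as $r\downarrow0$. The passage time $\min\{j:Y(j)\ge n\}$ is at most $j$ exactly when $Y(j)\ge n$. By Lemma 2 it therefore has profile $\tau_Y^\pm(r)$, and capping it at $n^2$ does not change this profile.

We shall couple two variables as $F_n(U)$ and $G_n(\sigma(U))$, with $U$ uniform on $(0,1)$. Let their profiles be $f^\pm$ and $g^\pm$, and let $0<\rho<\infty$. We use two measure-preserving maps $\sigma$.

- The *identity* gives the comonotone copula.
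- The *shuffle* requires an $r>0$ such that $\Delta:=f^+(r)-g^-(r)>r/\rho$. For large $n$, put
$$q=e^{-n\rho\Delta},\qquad J=(1-e^{-nr}-q,\ 1-e^{-nr}).$$
Set $\sigma(u)=1-u$ on $J\cup(1-J)$, and $\sigma(u)=u$ elsewhere.

**Lemma 3.** Suppose that the profiles are continuous and that

- (a) $f^\pm(r)-g^\pm(r)\le r/\rho$ for all $r>0$, for both signs;
- (b) $f^+(r_0)<g^-(r_0)$ for some $r_0>0$;
- (c) $\int_0^1e^{\rho F_n(u)}du\le e^{Kn}$ for large $n$.

Then, for either map and each $\theta\in(0,\rho)$, there is $c>0$ such that
$$\int_0^1e^{\theta(F_n(u)-G_n(\sigma(u)))}du\le e^{-cn}\quad\text{for large }n.$$
For the shuffle, $F_n(u)/n\to f^+(r)$ and $G_n(\sigma(u))/n\to g^-(r)$ uniformly in $u\in J$. All statements are uniform over the pasts.

*Proof.* Consider the identity first. On $[e^{-nr_0},1-e^{-nr_0}]$, monotonicity and (b) give $F_n-G_n\le-cn$.

Outside $[e^{-nr_*},1-e^{-nr_*}]$, Hölder's inequality, $G_n\ge0$ and (c) bound the integral by
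$$e^{Kn\theta/\rho}\,(2e^{-nr_*})^{1-\theta/\rho}.$$
This is exponentially small for a large fixed $r_*>r_0$.

Cut $[r_0,r_*]$ into finitely many short intervals $[r_i,r_{i+1}]$. Each gives two cells, $[e^{-nr_{i+1}},e^{-nr_i}]$ and its mirror image, of length at most $e^{-nr_i}$. If the partition is fine enough, monotonicity, continuity and (a) give $F_n-G_n\le n(r_i/\rho+\epsilon)$ on both cells. Each cell contributes at most
$$\exp\{n(\theta\epsilon-r_0(1-\theta/\rho))\},$$
which is exponentially small for small $\epsilon$.

Now consider the shuffle. Since $\rho\Delta>r$, we have $1-J\subset(e^{-nr},e^{-nr'})$ for each $r'<r$ and large $n$. This gives the two limits on $J$. Hence $J$ contributes $qe^{\theta n(\Delta+o(1))}$, which is exponentially small. Outside $J$ we have $\sigma(u)\ge u$, so the integrand is at most that for the identity. ∎

We assemble couplings by *sequential constructions*. Start with independent pasts up to time $0$. Suppose that after $i$ steps the arrivals have been generated up to time $u^{(i)}$ and the capacities up to time $v^{(i)}$. The next step uses the history to choose an a.s. finite stopping rule for each sequence, possibly of length zero. It then draws the two stopped continuations jointly, so that each has its prescribed conditional law given its own past.

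To *couple two statistics* of the continuations, we set them equal to $F_n(U)$ and $G_n(\sigma(U))$ with a fresh uniform $U$. We then draw each continuation conditionally on its statistic. The difference $v^{(i)}-u^{(i)}$ is called the *lag*.

**Lemma 4.** Suppose that $u^{(i)},v^{(i)}\to\infty$ and $u^{(i+1)}\le v^{(i)}$ for all $i$. Then both constructed sequences have their prescribed laws. Moreover, there is a service-controlled coupling $\pi$ such that, for all $b,d,j,j'\ge0$,
$$\pi(B>b+S(d))\le\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb P\big(\exists s\in[0,t]:A(s,t)>S(s,t+d)+b\big),\tag{6}$$
$$\pi(A(j)\ge S(j')+b)\ge\liminf_{N\to\infty}\frac1N\sum_{s=1}^N\mathbb P\big(A(s,s+j)\ge S(s,s+j')+b\big).\tag{7}$$
If instead $v^{(i+1)}\le u^{(i)}$ for all $i$, the same holds with an arrival-controlled coupling. Both classes of couplings are closed under countable mixtures.

*Proof.* Let $f$ be a bounded Borel function of the arrival sequence. Let $f_t$ be its conditional expectation under the prescribed law, given the arrivals up to $t$. By optional stopping, $f_{u^{(i)}}$ is a bounded martingale for the history $\mathcal G_i$ of the construction. If $f$ depends only on times up to a fixed one, this martingale eventually equals $f(a)$. Hence $a$ has the prescribed law, and
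$$\mathbb E[f(a)\mid\mathcal G_i]=f_{u^{(i)}},$$
also when $i$ is a finite stopping time. The same argument applies to $C$. In particular, the almost sure estimates above hold at every step.

Fix $t\ge1$ and let $i$ be the first step with $v^{(i)}\ge t$. Then $u^{(i)}\le v^{(i-1)}<t$, and the capacities up to $t$ are $\mathcal G_i$-measurable. Conditioning on $\mathcal G_i$ and using the tower property gives
$$\mathbb E[(f(a)-f_t)\,g]=0\tag{8}$$
for every bounded function $g$ of the joint past up to $t$. This is the no-Granger-causality condition at time $t$. It is linear in the joint law, so mixtures preserve it.

Average the law of the construction over the shifts $1,\dots,N$. These averages have fixed marginals, so they are tight. Any weak limit point $\pi$ is stationary and has the same marginals. The averages satisfy (8) at $t=0$. For continuous $g$ this passes to the limit, because $f-f_0$ is a function of $a$ alone and can be approximated by bounded continuous functions in $L^1$ of the fixed law of $a$. So $\pi$ is service-controlled.

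The event in (7) is closed. The event on the left of (6) is an increasing union of open events, each involving finitely many slots. The portmanteau theorem gives both inequalities. The arrival-controlled case is symmetric. ∎

## 4 Application

### 4.1 Structure Specification

Let $Y$ be a Markov additive process driven by a stationary irreducible finite Markov chain. Suppose that its increments are nonnegative and have all exponential moments. Given the current state $i$, the moment generating function of $Y(n)$ is $(\widehat F[\theta]^n\mathbf 1)_i$, where $\widehat F[\theta]$ is the tilted transition matrix [18].

Let $e^{\kappa^Y(\theta)}$ be the Perron eigenvalue of $\widehat F[\theta]$. It is simple, so $\kappa^Y$ is smooth. Its eigenvector is positive, so $(\widehat F[\theta]^n\mathbf 1)_i$ lies between two positive multiples of $e^{n\kappa^Y(\theta)}$. Averaging over the state gives (2).

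If $C(t)>0$ a.s., then $\widehat F[-\theta]\to0$ as $\theta\to\infty$, so $\omega=\infty$. This covers $C(t)=W\log_2(1+\Gamma|h(t)|^2)$ under Markov-modulated Rayleigh, Rice or Nakagami fading. For these channels and Markov additive traffic as above, with $0<m_A<m_S$, Theorem 2 gives both ranges completely.

Joint Markov models cannot always reach the top of the delay range.

**Corollary 2.** Let $0<m_A<m_S$ and $\gamma_+<\infty$. Suppose that the pair $(A,S)$ is jointly Markov additive, with a stationary irreducible finite chain and all exponential moments. Then its delay decay rate is at most $\Phi(\gamma_+)$.

*Proof.* The expectation in (4) is $\varpi\widehat F_1[\theta]^t\widehat F_2[\theta]^d\mathbf 1$. Here $\varpi$ is the stationary distribution, and the two matrices are tilted by $a-C$ and by $-C$. The Perron eigenvectors give (4) with error $O(1)$, where $\kappa$ is convex and $\dot\kappa(0)<0$.

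If $\kappa$ had no positive root, (1) would give $\underline\gamma=\infty$, contrary to Theorem 2. So it has a positive root $\gamma$, and Theorems 1 and 2 give the delay decay rate $\Phi(\gamma)\le\Phi(\gamma_+)$. ∎

### 4.2 Performance Analysis

**Example 1.** Fix $L>2$. Let $a$ be i.i.d. uniform on $\{0,L+1\}$ and let $C$ be i.i.d. uniform on $\{2,L\}$. If $x^\pm$ are the envelopes of a sum of fair bits, then
$$A^\pm(t)-S^\pm(t)=3x^\pm(t)-2t.$$
For the lower sign this is negative. For the upper sign, its supremum is $1/\gamma_-=1/\gamma_+$ for the queue with i.i.d. arrivals uniform on $\{0,3\}$ and constant capacity $2$. By Theorem 1, the decay rate of that queue is the positive root of $e^\theta+e^{-2\theta}=2$. Hence, in the original system, $\gamma_+=\log\varphi$, where $\varphi=(1+\sqrt5)/2$.

By Theorem 3 and Corollary 2, every arrival-controlled coupling and every joint finite-state Markov additive coupling has
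$$\overline\delta\le\Phi(\gamma_+)=-\log\frac{\varphi^{-2}+\varphi^{-L}}2<\log(2\varphi^2)<1.66.$$
On the other hand, $S^+(t+d)\ge S^+(t)+m_Sd$ gives $\mathrm{hd}(A^+,S^+)\le\mathrm{vd}(A^+,S^+)/m_S$. Since $\omega=\infty$, service control attains
$$\delta_+\ge(1+L/2)\log\varphi,$$
which is unbounded in $L$.

**Example 2.** Let the arrivals be i.i.d., equal to $0$ or $2$ with probabilities $1/3$ and $2/3$. Let the capacities be i.i.d., equal to $1$ or $3$ with probabilities $2/3$ and $1/3$. Neither variable stochastically dominates the other.

Under independence the backlog decay rate is about $0.42$. Coupling each slot comonotonically raises it to $\log2$. However,
$$\mathbb Ex^{C(t)}-\mathbb Ex^{a(t)}=(x-1)(x^2-x+1)/3,$$
so (5) holds. Causal control of the service can therefore make either tail decay faster than every exponential, without changing the law of either process.

## 5 Concluding Remarks

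Under Assumption 1, we have found all the backlog decay rates that dependence between arrivals and service can produce. We have also found all the delay decay rates when $\delta_+\le\omega$. The best backlog rate comes from matching the processes over equal times, and the best delay rate from matching them over equal amounts of work.

Three questions remain open. We treat the two rates separately and do not determine their joint range. Our exact rates below the upper end points use countable mixtures, and we make no claim about ergodic couplings. Finally, when $\omega<\delta_+$, Remark 2 shows that the delay range depends on more than the cumulant generating functions.

## Appendix A: Proof of Theorem 1

Fix $\theta\in(\gamma_0,\gamma)$ and $0<\epsilon<-\kappa(\theta)$. The error in (4) is at most $K+\epsilon(t+d)$. The Chernoff bound and (1) give
$$\mathbb P(B>b+S(d))\le Ke^{-\theta b-d(\Phi(\theta)-\epsilon)}.$$
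Hence $\underline\gamma\ge\gamma$ and $\underline\delta\ge\Phi(\gamma-)$.

For the converse, note that $\kappa$ is convex and that $\Phi$ is concave and nondecreasing. Both are differentiable outside a countable set. Take a common point of differentiability $\theta$ close to $\gamma$. Since $\kappa<0=\kappa(\gamma-)$, the derivative $\dot\kappa(\theta)$ is positive and stays bounded away from zero as $\theta\uparrow\gamma$.

Let $(b,d)$ be $(1,0)$ or $(0,1)$, and put
$$x=\frac{b+d\dot\Phi(\theta)+\epsilon}{\dot\kappa(\theta)},\qquad Z_n=A(\lceil xn\rceil)-S(\lceil xn\rceil+dn).$$
Lemma 1 applies with $\Lambda=x\kappa-d\Phi$ and $\dot\Lambda(\theta)=b+\epsilon$. It gives
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(Z_n>nb)\ge-\theta(b+2\epsilon)+x\kappa(\theta)-d\Phi(\theta).$$
Let $\epsilon\downarrow0$ and $\theta\uparrow\gamma$. Then $x$ stays bounded and $\kappa(\theta)\to0$. By (1), $\overline\gamma\le\gamma$ and $\overline\delta\le\Phi(\gamma-)$. ∎

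## Appendix B: Proof of Theorem 2(1)

For real $b,d\ge0$, put
$$d_n=\lceil nd\rceil,\qquad p_{n,j}=\mathbb P(A(j)>S(j+d_n)+nb).$$

**Lower bounds on the rates.** Take either $b>1/\gamma_-$ and $d=0$, or $b=0$ and $d>1/\delta_-$. Then
$$A^+(t)<S^-(t+d)+b\quad\text{for all }t\ge0.$$
In the second case we use that $A^+$ is strictly increasing.

For $m\in(m_A,m_S)$, Chernoff bounds give
$$p_{n,j}\le\mathbb P(A(j)>mj)+\mathbb P(S(j)<mj)\le Ke^{-cj}.$$
So $\sum_{j>Ln}p_{n,j}\le e^{-n}$ for a large constant $L$.

We claim that $\max_{j\le Ln}p_{n,j}\le2e^{-n}$ for large $n$. If not, there is a subsequence of violations $j_n$ with $j_n/n\to t$. Choose $z$ with $A^+(t)<z<S^-(t+d)+b$. Lemma 2 gives
$$p_{n,j_n}\le\mathbb P(A(j_n)\ge nz)+\mathbb P(S(j_n+d_n)\le n(z-b))\le2e^{-n}$$
for large $n$, a contradiction.

By (1), $\mathbb P(B>nb+S(d_n))\le Kne^{-n}$. The tails are monotone, so $\underline\gamma\ge1/b$ in the first case and $\underline\delta\ge1/d$ in the second.

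**Upper bounds on the rates.** There is nothing to prove for an infinite end point. Take either $0<b<1/\gamma_+$ and $d=0$, or $b=0$ and $0<d<1/\delta_+$. For one of the two signs, there are $t>0$ and $z$ with
$$A^\pm(t)>z>S^\pm(t+d)+b.$$
Put $j=\lfloor nt\rfloor$. For the upper sign, use
$$p_{n,j}\ge\mathbb P(A(j)>nz)-\mathbb P(S(j+d_n)\ge n(z-b)).$$
For the lower sign, use
$$p_{n,j}\ge\mathbb P(S(j+d_n)<n(z-b))-\mathbb P(A(j)\le nz).$$
In either case Lemma 2 gives $p_{n,j}\ge e^{-n(1-c)}-e^{-n(1+c)}\ge e^{-n}$ for large $n$. By (1), $\overline\gamma\le1/b$ or $\overline\delta\le1/d$, respectively. ∎

## Appendix C: Proof of Theorem 2(2)

We give a construction with two modes. The *adaptive* mode attains $\gamma_+$. The *fixed* mode approximates any target $\rho\in(\gamma_-,\gamma_+)$.

**The copula.** Let $F_n$ be the conditional quantile function of $A(n)$, and let $G_n$ be that of $S(n)$ or $S(n-1)$. By homogeneity,
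$$A^\pm(1,r)-S^\pm(1,r)\le r/\gamma_+.$$
So condition (a) of Lemma 3 holds for every $\rho<\gamma_+$. Condition (b) follows from $m_A<m_S$, and (c) from (3).

If $\rho>\gamma_-$, there is also an $r$ with $\Delta=A^+(1,r)-S^-(1,r)>r/\rho$, so the shuffle is defined. The fixed mode uses the shuffle and the adaptive mode uses the identity.

**The construction.** First extend the capacities alone to a lag $\ell_0$. In the fixed mode $\ell_0=n$ is a large integer, and in the adaptive mode $\ell_0=1$. Put $Q_0=0$. Round $k\ge1$ has the parameter $n_k=\ell_{k-1}$ and proceeds as follows.

1. Draw the next $n_k$ arrivals. Their slots form the block $I_k$, and their sum is $A_k$. Jointly, draw the next $n_k$ capacities in the fixed mode, or the next $n_k-1$ in the adaptive mode, coupling the two sums.
2. Let $X_k$ be the arrival sum minus the capacity sum, and put $Q_k=(Q_{k-1}+X_k)^+$.
3. In the fixed mode, $\ell_k=n$. In the adaptive mode, extend the capacities alone to the lag $\ell_k=\max\{n_k-1,\lfloor\sqrt{Q_k}\rfloor+1\}$.

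Lemma 4 applies. The capacities drawn in step 1 of round $k$ lie in $I_{k+1}$.

**Upper bound on the tail.** Fix $0<\theta<\rho$ in the fixed mode, or $0<\theta<\gamma_+$ in the adaptive mode. By Lemma 3, there is $n_\theta$ such that the conditional mean of $e^{\theta X_k}$ is at most $1/2$ when $n_k\ge n_\theta$. Otherwise it is at most $K$, by (3).

In the fixed mode take $n\ge n_\theta$. In the adaptive mode, $n_k<n_\theta$ implies $Q_{k-1}<n_\theta^2$. In both modes,
$$\mathbb Ee^{\theta Q_k}\le K+\tfrac12\mathbb Ee^{\theta Q_{k-1}},\qquad\text{so}\qquad\sup_k\mathbb Ee^{\theta Q_k}<\infty.$$

In the adaptive mode,
$$\ell_k\le\max_{j\le k}\{\sqrt{Q_j}+1-(k-j)\}.$$
Bounding the exponential of this maximum by a sum gives $\sup_k\mathbb Ee^{\xi\ell_k}<\infty$ for every $\xi>0$. By (3), in both modes, $n_k$ and $A_k$ have exponential moments of every order, uniformly in $k$.

Let $0\le s<t$, with $s+1\in I_i$ and $t\in I_k$. For $i\le j\le k-2$, the capacities coupled with $I_j$ lie in $(s,t]$. Thus
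$$A(s,t)-S(s,t)\le Q_{k-2}+A_{k-1}+A_k,$$
where terms with index below $1$ are zero. The blocks $I_1,\dots,I_N$ cover the slots $1,\dots,N$. Hence (6) and Hölder's inequality give
$$\pi(B>b)\le\sup_k\mathbb E\big[n_k\mathbf 1\{Q_{k-2}+A_{k-1}+A_k>b\}\big]\le Ke^{-\theta'b}$$
for each $\theta'<\theta$. So $\underline\gamma\ge\theta$.

In the adaptive mode, the construction does not depend on $\theta$. By part 1, its decay rate is $\gamma_+$.

**Lower bound on the tail in the fixed mode.** Fix $\epsilon\in(0,\Delta)$ and take $n$ large. With probability $q^{m+1}$, the uniform variables of rounds $k,\dots,k+m$ all lie in $J$. By Lemma 3, the arrivals then exceed the capacity by at least $n(\Delta-\epsilon)$ in each of the blocks $I_{k+1},\dots,I_{k+m}$. By (7),
$$\pi\big(A(mn)-S(mn)\ge mn(\Delta-\epsilon)\big)\ge q^{m+1}/n.$$
Letting $m\to\infty$ gives $\overline\gamma\le\rho\Delta/(\Delta-\epsilon)$. So $\underline\gamma$ and $\overline\gamma$ can both be made arbitrarily close to $\rho$.

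**Exact values.** Let $\rho_0\in[\gamma_-,\gamma_+)$. Targets slightly above $\rho_0$ give couplings $\pi_j$ whose lower and upper rates lie in $(\rho_0,\rho_0+1/j)$. Then
$$K_j=\sup_{b\ge0}e^{\rho_0b}\pi_j(B>b)<\infty.$$
Mix the $\pi_j$ with weights proportional to $2^{-j}/(1+K_j)$. The mixture is service-controlled and its tail is at most $Ke^{-\rho_0b}$. Its tail is also at least a positive multiple of the tail of each $\pi_j$. Its decay rate is therefore $\rho_0$. ∎

## Appendix D: Proof of Theorem 2(3)

Put $\delta_*=\min\{\delta_+,\omega\}$. We construct an adaptive coupling with $\underline\delta\ge\delta_*$, and fixed-mode couplings that approximate any $\rho\in(\delta_-,\delta_*)$. Part 1 and the mixture argument of Appendix C then prove the statement.

**Two moment bounds.** Let $V(z)=\min\{j\ge0:S(j)\ge z\}$. For $0<\lambda<\omega$, choose $\xi$ with $\Phi(\xi)>\lambda$. From $\mathbb P_0(V(z)>j)\le e^{\xi z}\mathbb E_0e^{-\xi S(j)}$ and (3),
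$$\mathbb E_0e^{\lambda V(z)}\le Ke^{\xi z},\qquad \mathbb E_0V(z)\le K(1+z).\tag{9}$$
The second bound follows from the first by Jensen's inequality.

Next, let $T$ be a stopping time of $y=a$ or $y=C$. The event $\{T\ge j\}$ is known before slot $j$. So, for every $\xi>0$,
$$\mathbb E_0[e^{\xi y(T)};T\ge1]\le\sum_{j\ge1}\mathbb E_0[e^{\xi y(j)};T\ge j]\le K_\xi\,\mathbb E_0T.\tag{10}$$

**The copula.** Let $F_n$ be the conditional quantile function of $V(n)$. Let $G_n$ be that of the arrival passage time over $n$, capped at $n^2$. Their profiles are $\tau_S^\pm$ and $\tau_A^\pm$.

If $0\le d<\tau_S^\pm(r)-\tau_A^\pm(r)$, then
$$A^\mp(\tau_A^\pm(r),r)=1>S^\mp(\tau_A^\pm(r)+d,r).$$
By homogeneity, $d/r\le1/\delta_+$. So condition (a) of Lemma 3 holds for every $\rho<\delta_*$. Condition (b) follows from $1/m_S<1/m_A$, and (c) from (9).

If $\rho>\delta_-$, there are $t>0$ and $d>1/\rho$ with $A^+(t)>S^-(t+d)$. For $r=1/A^+(t)$, homogeneity gives $\tau_A^-(r)=rt$ and $\tau_S^+(r)>r(t+d)$. Thus
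$$\Delta=\tau_S^+(r)-\tau_A^-(r)>r/\rho,$$
and the shuffle is defined. As before, the fixed mode uses the shuffle and the adaptive mode uses the identity.

**The construction.** First extend the capacities alone to a lag $Z_0$, equal to $n^2$ in the fixed mode and to $1$ in the adaptive mode. Let $u_k,v_k$ be the positions of the two sequences after round $k$, and let $Z_k=v_k-u_k$. Round $k$ has the parameter $n_k=n$ in the fixed mode, and $n_k=\lfloor Z_{k-1}^{1/3}\rfloor$ in the adaptive mode.

1. Draw capacities until their sum reaches $n_k$, which takes $V_k$ slots. Jointly, draw arrivals until their sum reaches $n_k$ or $n_k^2$ slots have passed, which takes $T_k$ slots. Couple $V_k$ and $T_k$.
2. Let $R_k\ge0$ be the excess of the arrival sum over $n_k$. Extend the capacities alone until they supply a further amount $R_k$. This takes $V_k'$ slots.
3. If the lag is below $Z_0$, extend the capacities alone to restore it to $Z_0$.

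Since $1\le T_k\le n_k^2\le Z_{k-1}$, Lemma 4 applies. The lag satisfies
$$Z_k=\max\{Z_{k-1}+X_k,\ Z_0\},\qquad X_k=V_k+V_k'-T_k.$$

**Upper bound on the tail.** Fix $0<\theta<\rho$ in the fixed mode, or $0<\theta<\delta_*$ in the adaptive mode. Take $p>1$ such that $p\theta$ is below the same limit, and let $p'$ be its conjugate exponent.

The excess $R_k$ is at most the last arrival of the round. By (10), its conditional exponential moment of any order is at most $Kn_k^2$. Condition on the history before round $k$. Applying (9) to $V_k'$, and then Hölder's inequality, gives
$$\mathbb Ee^{\theta X_k}\le K\big(\mathbb Ee^{p\theta(V_k-T_k)}\big)^{1/p}\big(\mathbb Ee^{p'\xi R_k}\big)^{1/p'}.$$
By Lemma 3, this is at most $1/2$ when $n_k$ is large. By (9), it is bounded when $n_k$ is bounded.

Take $n$ large in the fixed mode. In the adaptive mode, a bound on $n_k$ is a bound on $Z_{k-1}$. As in Appendix C, we obtain $\sup_k\mathbb Ee^{\theta Z_k}<\infty$. Also, $T_k\le n^2$ in the fixed mode and $T_k\le Z_{k-1}^{2/3}$ in the adaptive mode. So $T_k$ has exponential moments of every order, uniformly in $k$.

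Each round draws at least as much capacity as traffic, and $v_{i-1}\ge u_i$ for all $i$. Let $0\le s<t$, with $u_{i-1}\le s<u_i$ and $u_{k-1}<t\le u_k$. Then
$$A(s,t)\le A(u_{i-1},u_k)\le S(v_{i-1},v_k)\le S(s,v_k).$$
So $A(s,t)>S(s,t+d)$ forces $d<v_k-t\le Z_k+T_k$. By (6) and Hölder's inequality,
$$\pi(D>d)\le\sup_k\mathbb E\big[T_k\mathbf 1\{Z_k+T_k>d\}\big]\le Ke^{-\theta'd}$$
for each $\theta'<\theta$. Hence $\underline\delta\ge\theta$. In the adaptive mode this gives $\underline\delta\ge\delta_*$.

**Lower bound on the tail in the fixed mode.** Write $\tau_S=\tau_S^+(r)$ and $\tau_A=\tau_A^-(r)$. Fix $\epsilon>0$ so small that
$$\Delta_\epsilon=\frac{\tau_S-\epsilon}{1+2\epsilon}-\tau_A-\epsilon>0.$$
Call a round *slow* if its uniform variable lies in $J$ and steps 1 and 2 draw a total capacity of at most $n(1+\epsilon)$.

The total drawn exceeds $n$ by at most the sum of three terms: $R_k$, the last capacity of step 1, and the last capacity of step 2, if any. By (9) and (10), each term has conditional exponential moment of order $\xi$ at most $K_\xi n^2$. Taking $\xi$ large shows that, for large $n$, their sum exceeds $\epsilon n$ with conditional probability at most $q/2$. So each round is slow with conditional probability at least $q/2$.

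By Lemma 3, for large $n$, a slow round has
$$V_k\ge n(\tau_S-\epsilon),\qquad T_k\le n(\tau_A+\epsilon)<n^2.$$
It therefore carries at least $n$ units of traffic. It also has $X_k>0$, so step 3 is void.

Choose an integer $w$ with $\mathbb P(Z_k\le w)\ge1/2$ for all $k$. Let $E_k$ be the event that $Z_k\le w$ and that rounds $k+1,\dots,k+m$ are slow. Then $\mathbb P(E_k)\ge\frac12(q/2)^m$. Put
$$s=v_k,\qquad j=\lceil mn(\tau_A+\epsilon)\rceil,\qquad m'=\Big\lfloor\frac m{1+2\epsilon}\Big\rfloor,\qquad j'=\lfloor m'n(\tau_S-\epsilon)\rfloor.$$
On $E_k$, the arrivals of rounds $k+w+1,\dots,k+m$ lie in $(s,s+j]$. The capacities in $(s,s+j']$ belong to the first $m'$ slow rounds. For large $m$, therefore,
$$A(s,s+j)\ge(m-w)n\ge m'n(1+\epsilon)+1\ge S(s,s+j')+1.$$

The times $v_k$ are distinct, and $v_k\le kn^2+w$ on $E_k$. By (7) and (1),
$$\pi(D>j'-j)\ge\frac{(q/2)^m}{2n^2}.$$
Since $(j'-j)/m\to n\Delta_\epsilon$, we obtain
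$$\overline\delta\le\frac{n\rho\Delta+\log2}{n\Delta_\epsilon}.$$
This is arbitrarily close to $\rho$ when $\epsilon$ is small and $n$ is then large. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** The backlog $B$ is determined by the joint past up to time $0$. Given that past, $S(d)$ has its law under $\mathbb P_0$, because the coupling is arrival-controlled.

For $0<\theta<\underline\gamma$, we have $\mathbb Ee^{\theta B}<\infty$, and (2) gives
$$\mathbb P(D>d)\le\mathbb Ee^{\theta(B-S(d))}\le\mathbb Ee^{\theta B}\cdot e^{-d\Phi(\theta)+o(d)}.$$
So $\underline\delta\ge\Phi(\underline\gamma)$.

For $\theta>\overline\gamma$, put $y=\dot\kappa^S(-\theta)\ge0$. By Lemma 1, uniformly over the past,
$$\mathbb P_0\big(S(d)<(y+\epsilon)d\big)\ge e^{-d(\Phi(\theta)-\theta y+\theta\epsilon)+o(d)}.$$
Also, $\mathbb P(B>(y+\epsilon)d)\ge e^{-\theta(y+\epsilon)d}$ for large $d$. Multiplying the two bounds gives $\overline\delta\le\Phi(\theta)+2\theta\epsilon$. Let $\epsilon\downarrow0$ and $\theta\downarrow\overline\gamma$.

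**Part 2.** Use the fixed mode of Appendix C with the lag reversed. First draw the arrivals of $I_1$ alone. In round $k$, draw the capacities of $I_k$ together with the arrivals of $I_{k+1}$, using the same shuffle. Lemma 4 gives an arrival-controlled coupling. The lower bound on the tail is unchanged, apart from a shift of the block indices.

For the upper bound, fix $0<\theta<\rho$ and take $n$ so large that the conditional mean of each $e^{\theta X_k}$ is at most $1/2$. If $s+1\in I_i$ and $t\in I_k$, with $s<t$, then
$$A(s,t)-S(s,t)\le A_i+A_{i+1}+\sum_{j=i+1}^{k-1}X_j.$$
For $0<\theta'<\theta$, Hölder's inequality gives
$$\mathbb Ee^{\theta'(A(s,t)-S(s,t))}\le K2^{-(k-i)\theta'/\theta}.$$
Summing over $s$ and applying (6) gives $\underline\gamma\ge\theta$.

The mixture argument of Appendix C now attains every backlog decay rate in $[\gamma_-,\gamma_+)$. Part 1 identifies the delay decay rate. ∎
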